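# Tower growth of q-functions under policy improvement in mean-field control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous time q-learning of Wei and Yu (2025) for mean-field control, test policies range over a Kullback–Leibler ball that is large enough to contain the improved policy. We ask how large this ball must be after $n$ improvement steps. For a class of smooth models with drift control, we bound the radius by a tower of exponentials of height $n+O(1)$. We show that this height is attained, even with bounded analytic data and compact actions. In such models, the q-functions approximate their discrete time counterparts for exactly $\log^*(1/\Delta t)+O(1)$ steps, and their $N$-agent counterparts for exactly $\log^*N+O(1)$ steps. In a Gaussian example, the $N$-agent iteration breaks a symmetry of the model at step $\log^*N+O(1)$, within a window of two steps. No model in the class can do so earlier.

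## 1 Introduction

Mean-field control (MFC) describes a social planner who steers a large population through its distribution. Wei and Yu (2025) extended the q-learning of Jia and Zhou (2023) to this setting by means of two functions. The integrated q-function is the derivative, in the time step, of the integrated Q-function of Gu et al. (2023). The essential q-function defines the Gibbs improvement map $\mathcal I$. Both are learnt from test policies in a ball around the current policy $\pi$. The radius comes from Lemma 2.3 of Wei and Yu (2025), which states that
$$D^{\rm average}_{KL}(\pi\,\|\,\mathcal I(\pi))\le C(1+M_2(\mu)),\qquad M_2(\mu)=\int|x|^2\mu(dx). \tag{1.1}$$
This estimate concerns one policy at a time. How does its best constant $\delta_n$ behave along the iteration $\pi_{n+1}=\mathcal I(\pi_n)$?

For a single agent with nondegenerate noise, the iteration is well understood. See Kerimkulov et al. (2020), Huang et al. (2025), Tran et al. (2024) and Gomes et al. (2026). Ma et al. (2024) prove convergence of the gradients at a rate $\eta^{2^n}$ with $\eta<1$, so the corresponding radii vanish doubly exponentially. In MFC, Ren et al. (2026) establish policy improvement under common noise, and Wang et al. (2026) prove convergence for two-state models. Without common noise, however, the population distribution evolves deterministically. Tang et al. (2023) observed that each improvement step in deterministic control costs a derivative, and they added viscosity to avoid this. We know of no earlier estimate of the growth of the iterates when no viscosity is added.

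Set
$${\rm tow}(0)=1,\qquad {\rm tow}(k+1)=e^{{\rm tow}(k)},\qquad \log^*y=\min\{k\ge0:{\rm tow}(k)\ge y\}.$$
Our first result is that $\delta_n\le{\rm tow}(n+C)$ (Theorem 3.2). The underlying derivative bounds also hold for $N$ agents, uniformly in $N$. Our second result is the matching bound $\delta_n\ge{\rm tow}(n-C)$ (Theorem 4.4). It holds for interaction through the mean, once the terminal reward has a nondegenerate analytic local minimum and the horizon exceeds an explicit value.

These bounds determine how long the two idealizations behind the q-functions, $\Delta t\to0$ and $N\to\infty$, remain valid along the iteration (Theorems 5.1 and 5.3). The large values occur very close to a single trajectory, but a finite population detects them. In Theorem 6.1, the fluctuations of the empirical mean jump from order $N^{-1/2+o(1)}$ to order one at step $\log^*N+O(1)$.

Several ingredients are known. Policy iteration acts on Hessians as Newton's method for a Riccati equation (Kleinman, 1968); we run this method past the blow-up time. Smoothness of the value of a fixed policy goes back to Buckdahn et al. (2017). The reduction to a scalar equation with viscosity of order $1/N$ is familiar from selection problems, as in Delarue and Foguen Tchuendom (2020). An unstable symmetric fixed point of a different algorithm, mirror descent, appears in Frikha and Haouas (2026).

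Section 2 defines the iterations. Sections 3 and 4 prove the upper and lower bounds, and Section 5 derives the two thresholds. Section 6 treats the Gaussian example, and Section 7 concludes.

## 2 Problem Formulation

### 2.1 Exploratory Formulation

Fix $T,\sigma,\gamma>0$ and an action set $\mathcal A$. The state in $\mathbb R^d$ follows
$$dX_s=b(X_s,m(\mathbb P_{X_s}),a_s)\,ds+\sigma\,dW_s,\qquad m(\mu)=\int\phi\,d\mu\in\mathbb R^{d'}.$$
The running reward is $r(x,m,a)$. Under a policy $\pi(a|t,x,\mu)$ the drift is averaged over actions, and the value is
$$J(t,\mu;\pi)=\mathbb E\Big[\int_t^T\!\!\int_{\mathcal A}(r-\gamma\log\pi)\,\pi\,da\,ds\Big]+G(m(\mathbb P_{X_T})),\qquad X_t\sim\mu .$$
Define
$$H(x,m,p)=\gamma\log\int_{\mathcal A}e^{(b\cdot p+r)/\gamma}da,\qquad \Gamma(a|x,m,p)=e^{(b\cdot p+r-H)/\gamma}.$$
Under the density $\Gamma$, the averaged drift is $\nabla_pH$ and the regularized reward is $H-p\cdot\nabla_pH$.

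**Assumption 2.1.** The functions $H,\phi,G$ are finite and smooth. For some $C_0$ and all $k\ge1$,
$$|D^k\phi|+|D^kG|\le e^{C_0k^2},\qquad |D^kH(x,m,p)|\le e^{C_0k^2}(1+|p|)^k .$$

This assumption is in force throughout. It allows analytic and Gevrey data. The bound on $H$ holds for the Gaussian model $\mathcal A=\mathbb R^d$, $b=a$, $r=-|a|^2/2$. It also holds if $\mathcal A$ is compact with positive volume and $b,r$ are bounded, with $k$-th derivatives in $(x,m)$ at most $e^{Ck^2}$. In that case the derivatives of $H$ are sums of cumulants of bounded variables.

We start from the myopic policy. Set $p_{-1}=0$ and, for $n\ge0$,
$$\pi_n=\Gamma(\cdot|x,m(\mu),p_{n-1}),\qquad J_n=J(\cdot\,;\pi_n),\qquad p_n(t,x,\mu)=\partial_\mu J_n(t,\mu)(x).$$
Since $\sigma$ is uncontrolled, the essential q-function of $\pi_n$ is $b\cdot p_n+r$ plus terms that do not involve $a$. Hence $\pi_{n+1}=\mathcal I(\pi_n)$. Only the values of $p_n$ at $\mu$-almost every $x$ matter below.

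**Definition 2.2.** The *test radius* at step $n$ is the best constant in (1.1):
$$\delta_n=\sup_{t,\mu}\frac1{1+M_2(\mu)}\int D_{KL}\big(\pi_n(\cdot|t,x,\mu)\,\|\,\pi_{n+1}(\cdot|t,x,\mu)\big)\mu(dx).$$

The formula for $\Gamma$ gives, with $(x,m)$ suppressed,
$$\gamma D_{KL}(\pi_n\|\pi_{n+1})=R_n:=H(p_n)-H(p_{n-1})-\nabla_pH(p_{n-1})\cdot(p_n-p_{n-1}). \tag{2.1}$$

### 2.2 Finite Population Formulation

For $N$ agents with independent Brownian motions, replace $\mu$ by the empirical measure $\mu_{\bf x}$ of ${\bf x}=(x^1,\dots,x^N)$. The Gibbs improvement for the total reward factorizes over the agents. With $J^N_n$ the value per agent of $\pi_n^N$, it reads
$$\pi^N_n=\bigotimes_{i=1}^N\Gamma(\cdot|x^i,m(\mu_{\bf x}),p^{N,i}_{n-1}),\qquad p_n^{N,i}=N\nabla_{x^i}J_n^N,\qquad p^{N,i}_{-1}=0.$$

The constants $c,C>0$ never depend on $n$, $N$, $\Delta t$ or an order of differentiation. Inside ${\rm tow}(\cdot)$, $C$ is an integer. Fixed powers and exponentials of ${\rm tow}(n+C)$ are absorbed by increasing $C$.

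## 3 A Tower Upper Bound

We treat the two iterations together. For a probability space $(S,\lambda)$, put $\mathbb H=L^2(S;\mathbb R^d)$ and $\mathbb B=L^\infty(S;\mathbb R^d)$. For $N$ agents, $S=\{1,\dots,N\}$ with the uniform measure. For the mean-field problem, $S$ is the product of $[0,1]$ and Wiener space, and $J_n$ is lifted to $\mathbb H$ as in Carmona and Delarue (2018, Chapter 5).

Let $Z_n(t,\xi)$ be the $\mathbb H$-gradient of the $n$-th value function, with $Z_{-1}=0$. It equals $(p_n^{N,i})_i$ in the first case and $p_n(t,\xi,\mathbb P_\xi)$ in the second.

Suppose that $U(t,\xi)$ takes values in $\mathbb B$, or in the bounded operators on $\mathbb B$. We write $D^jU(t,\xi)$ for the $j$-th Fréchet derivative at $0$ of $\mathbb B\ni\eta\mapsto U(t,\xi+\eta)$, and set
$$\|U\|_k=\max_{0\le j\le k}\ \sup_{t\le T,\ \xi\in\mathbb H}\|D^jU(t,\xi)\|,\qquad K_{n,k}=2+\|Z_n\|_k .$$
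Call $Z_n$ *regular* if it is continuous from $[0,T]\times\mathbb H$ to $\mathbb H$ and all $K_{n,k}$ are finite.

**Lemma 3.1.** *Every $Z_n$ exists and is regular. For $n\ge-1$ and $k\ge1$,*
$$\log K_{n+1,k}\le e^{Ck^2}\big(\log K_{n,k+1}+K_{n,1}^3\big). \tag{3.1}$$

**Proof.** Suppose that $Z_n$ is regular. With $m=\int\phi(\xi)d\lambda$, put ${\bf H}(\xi,z)=\int H(\xi,m,z)d\lambda$ and ${\bf G}(\xi)=G(m)$. The partial gradients of $\bf H$ are
$$B:=\nabla_z{\bf H}=\nabla_pH,\qquad F:=\nabla_\xi{\bf H}=\nabla_xH+D\phi(\xi)^{\top}\!\int\nabla_mH\,d\lambda .$$
These consist of pointwise compositions and averages. For every $S$, their $k$-th derivatives along $\mathbb B\times\mathbb B$ are therefore at most $e^{C(k+1)^2}(1+\|z\|_\infty)^{k+1}$. Below we evaluate them at $(\xi,Z_n(t,\xi))$.

*Step 1: the drift and its adjoint.* The improved policy has drift $U=B$ and reward $f={\bf H}-\langle Z_n,U\rangle$. The operator $DZ_n$ is symmetric, because $Z_n$ is a gradient. Hence
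$$DU=D_\xi B+D_zB\,DZ_n,\qquad M:=(DU)^*=D_zF+DZ_n\,D_zB,\qquad \nabla f=F-MZ_n .$$
Both $DU$ and $M$ have norm at most $\Lambda_n:=CK_{n,1}^3$ on $\mathbb B$. By duality the same bound holds on $L^1$, and by interpolation both are bounded on $\mathbb H$. As $\mathbb B$ is dense and $U$ is continuous, $U(t,\cdot)$ is Lipschitz on $\mathbb H$. Thus
$$X_s=\xi+\int_t^sU(v,X_v)\,dv+\sigma(W_s-W_t)$$
has a unique solution in $\mathbb H$. For $N$ agents we solve it for each noise path. In the mean-field case it is the McKean–Vlasov equation.

*Step 2: the next gradient.* Each $D^jZ_n(t,\xi)[\eta_1,\dots,\eta_j]$ is a uniform limit of finite differences of $Z_n$. It is thus $\mathbb H$-continuous in all its arguments while the $\eta_i$ stay bounded in $\mathbb B$. We may therefore differentiate $X$ in $\xi$, and solve and differentiate
$$-\dot Y_s=M(s,X_s)Y_s+\nabla f(s,X_s),\qquad Y_T=\nabla{\bf G}(X_T),$$
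in the Banach space of $\mathbb H$-continuous, $\mathbb B$-bounded paths. By Gronwall's lemma, $Y_t$ is $\mathbb H$-continuous in $(t,\xi)$.

For $\eta\in\mathbb B$, the variation $\zeta_s=DX_s\,\eta$ satisfies $\frac d{ds}\langle Y_s,\zeta_s\rangle=-\langle\nabla f,\zeta_s\rangle$. So the payoff $\int_t^Tf\,ds+{\bf G}(X_T)$ has derivative $\langle Y_t,\eta\rangle$. By density and continuity, it is $C^1$ on $\mathbb H$ with gradient $Y_t$.

Consequently $Z_{n+1}(t,\xi)$ is the average of $Y_t$ over the noise. In the mean-field case this holds for $\xi$ defined on the factor $[0,1]$. That suffices, since the value is law invariant and $[0,1]$ is isomorphic to $S$. Averaging does not increase supremum norms, so it remains to bound the derivatives of $Y$.

*Step 3: higher derivatives.* By the chain rule, the norms $\|\cdot\|_k$ of $U,M,\nabla f,\nabla{\bf G}$ are at most $\Theta=K_{n,k+1}^{Ck^2}$. Put $E=C(k+1)^k\Theta e^{T\Lambda_n}$. Let $y_j$ be the maximum of $1$ and the norms of $Y$, $D^iX$ and $D^iY$ for $1\le i\le j$. Then $y_0\le E$.

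For $1\le j\le k$, the derivatives $D^jX$ and $D^jY$ solve linear equations with coefficients $DU$ and $M$. Their data are sums of at most $C(j+1)^j$ products, each with one factor bounded by $\Theta$. For $D^jX$, the other factors are at most $j$ lower derivatives of $X$. For $D^jY$, they are derivatives of $X$ of total order at most $j$, and at most one $D^iY$ with $i<j$. Gronwall's lemma gives
$$\|D^jX\|\le Ey_{j-1}^{\,j},\qquad y_j\le E^2y_{j-1}^{\,j+1}.$$
Hence $\log y_k\le(k+3)!\,\log E$, which implies (3.1). ∎

**Theorem 3.2 (Upper bound).** *We have $\delta_n\le{\rm tow}(n+C)$. Moreover, $\|Z_n\|_1\le{\rm tow}(n+C)$ for the mean-field problem and for every $N$.*

**Proof.** Apply (3.1) with $k=1,\dots,n+1$, descending from $K_{n,1}$ to $K_{-1,n+2}=2$. For some $C_1\ge1$, this gives
$$\log K_{n,1}\le e^{C_1(n+1)^3}\max_{j<n}K_{j,1}^3 .$$
Put $\kappa_n=e^{C_1(n+2)^3}\max_{j\le n}K_{j,1}\ge5$. Then
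$$\log\kappa_n\le C_1(n+2)^3+\kappa_{n-1}^3\le\kappa_{n-1}^4 .$$
Thus $\kappa_n^5\le\exp(\kappa_{n-1}^5)$, and $\kappa_n\le{\rm tow}(n+C)$. Finally, (2.1) gives $\delta_n\le C\kappa_n^4$. ∎

**Theorem 3.3 (Concentration).** *Let the initial states be i.i.d. with a fixed law of finite variance. Under $\pi_n^N$, for every $1$-Lipschitz $\varphi$ and every $t\le T$,*
$${\rm Var}\Big(\frac1N\sum_i\varphi(X^i_t)\Big)\le\frac{{\rm tow}(n+C)}N .$$
*In particular, the variance is at most $(\log N)/N$ for $n\le\log^*N-C-2$.*

**Proof.** By Step 1 above, the drift is $\Lambda_{n-1}$-Lipschitz for the norm $\sum_i|x^i|$. Replace $(X_0^i,W^i)$ by an independent copy. The empirical average changes by at most
$$N^{-1}e^{T\Lambda_{n-1}}\Big(|X_0^i-\tilde X_0^i|+\sigma\sup_s|W^i_s-\tilde W_s^i|\Big).$$
The Efron–Stein inequality bounds the variance by half the sum of the mean squares of these changes. Theorem 3.2 finishes the proof. ∎

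## 4 A Matching Lower Bound

### 4.1 Interaction through the Mean

**Assumption 4.1.** We have $d=d'=1$ and $\phi(x)=x$, and $b,r$ depend only on $a$. The function $G$ is bounded, and it is real analytic near a point $x_0$ at which
$$G'(x_0)=0,\qquad T\,H''(0)\,G''(x_0)>1 .$$

This is assumed from now on. No symmetry is required. One example is
$$\mathcal A=[-1,1],\qquad b=a,\qquad r=0,\qquad G=-\cos,\qquad T>3\gamma. \tag{4.1}$$
Subtract a constant from $r$, pass to a frame moving at speed $H'(0)$, and rescale space and time. We may then assume
$$x_0=H(0)=H'(0)=0,\qquad H''(0)=G''(0)=1,\qquad T>1 .$$
As a log-Laplace transform, $H$ is analytic and strictly convex. Put $L(p)=pH'(p)-H(p)\ge0$.

Let $\tau=T-t$ and $\varepsilon=\sigma^2/N$, and let bars denote means. By induction, $J_n^N(t,{\bf x})=u_n^\varepsilon(\tau,\bar x)$ and $J_n(t,\mu)=u^0_n(\tau,\bar\mu)$. Here $p_n^\varepsilon=\partial_xu_n^\varepsilon$, $u_{-1}^\varepsilon=0$, and
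$$\partial_\tau u^\varepsilon_{n+1}=\tfrac\varepsilon2\partial_x^2u^\varepsilon_{n+1}+H'(p^\varepsilon_n)\,p^\varepsilon_{n+1}-L(p_n^\varepsilon),\qquad u^\varepsilon_{n+1}(0,\cdot)=G. \tag{4.2}$$
We drop the superscript when $\varepsilon=0$.

For $n\ge0$, the difference $u_{n+1}^\varepsilon-u_n^\varepsilon$ solves the linear equation with the same drift, zero initial value, and the nonnegative source (2.1). The iterates therefore increase from $u_0^\varepsilon\ge\inf G$. Since $L\ge0$, it follows that
$$|u_n^\varepsilon|\le\|G\|_\infty . \tag{4.3}$$

For $\varepsilon=0$, differentiating (4.2) gives
$$\partial_\tau p_{n+1}=H'(p_n)\partial_xp_{n+1}+H''(p_n)\,\partial_xp_n\,(p_{n+1}-p_n). \tag{4.4}$$
Hence $p_n(\tau,0)=0$ and $u_n(\tau,0)=G(0)$ for all $n\ge0$. The curvatures $P_n(\tau)=\partial_xp_n(\tau,0)$ satisfy Kleinman's recursion
$$\dot P_{n+1}=2P_nP_{n+1}-P_n^2,\qquad P_{n+1}(0)=1,\qquad P_{-1}=0. \tag{4.5}$$
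Set $A_n(\tau)=\int_0^\tau P_n$ and $\alpha_n=A_n(T)$. For $n\ge0$, define $\theta_n$ by $A_n(\theta_n)=\alpha_n/2$.

**Lemma 4.2.** *(i) For $n\ge0$, we have $1\le P_n\le P_{n+1}$, $\dot P_{n+1}\ge P_nP_{n+1}$, and $e^{A_n}\le P_{n+1}\le e^{2A_n}$.*

*(ii) For large $n$, ${\rm tow}(n-C)\le\alpha_n\le{\rm tow}(n+C)$ and $\alpha_n\ge\frac12e^{\alpha_{n-1}/2}$.*

*(iii) For large $n$, $P_n(\theta_n)\ge c\,\alpha_n\log\alpha_n$.*

**Proof.** (i) We have $P_0=1$. The differences $d_n=P_{n+1}-P_n$ satisfy $\dot d_n=2P_nd_n+d_{n-1}^2$ and $d_n(0)=0$, so $d_n\ge0$. By (4.5), $P_n\le\dot P_{n+1}/P_{n+1}\le2P_n$, and we integrate.

(ii) The upper bound follows from $\alpha_{n+1}\le Te^{2\alpha_n}$.

Next, $P_n(1)\to\infty$. Otherwise the increasing limit of the $P_n$ would be a bounded solution of $\dot P=P^2$, $P(0)=1$, on $[0,1]$, and there is none. Put
$$h_j=2^{-j-1}(T-1),\qquad s_0=1,\qquad s_{j+1}=s_j+h_j,\qquad y_j=h_jP_{n_0+j}(s_j).$$
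By (i), $\alpha_{n_0+j}\ge y_j$ and $y_{j+1}\ge h_{j+1}e^{y_j}$. Choose $n_0$ so that $y_0\ge\max\{8,2\log(1/h_1)\}$. By induction, $y_j\ge2\log(1/h_{j+1})$ and $y_{j+1}\ge e^{y_j/2}\ge y_j+2$. Hence $y_{j+1}/4\ge e^{y_j/4}$, and $y_j\ge{\rm tow}(j)$.

Finally, (i) gives
$$\alpha_n\ge\int_0^Te^{A_{n-1}}\ge\frac{e^{\alpha_{n-1}}-1}{P_{n-1}(T)}\ge(e^{\alpha_{n-1}}-1)\,e^{-2\alpha_{n-2}}. \tag{4.6}$$
By tower growth, $\alpha_{n-1}\ge4\alpha_{n-2}$ for infinitely many $n$. For one such $n$, taken large, (4.6) yields $\alpha_n\ge\frac12e^{\alpha_{n-1}/2}\ge4\alpha_{n-1}$. This propagates to all later $n$.

(iii) Define $\theta'$ by $A_n(\theta')=\alpha_n/4$. Then $\alpha_n/4\le TP_n(\theta')\le Te^{2TP_{n-1}(\theta')}$, so $P_{n-1}(\theta')\ge c\log\alpha_n$. It remains to note that
$$P_n(\theta_n)\ge\int_{\theta'}^{\theta_n}P_{n-1}P_n\ge P_{n-1}(\theta')\,\alpha_n/4 .\qquad∎$$

### 4.2 From Curvature to the Test Radius

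The test radius depends on $p_n$ itself, which vanishes at $0$. We therefore need to know how far the approximation $p_n\approx P_nx$ extends.

Fix $\rho\in(0,\frac12)$ such that $H$ is holomorphic near the complex disc $\{|p|\le\rho\}$ and $H''\ge\frac12$ on $[-\rho,\rho]$. On this disc, $|H'(p)-p|\le C|p|^2$.

**Lemma 4.3.** *There are decreasing radii $\varrho_n$, with $\log(1/\varrho_n)=o(\alpha_n)$, such that $u_n(\tau,\cdot)$ extends holomorphically to $\{|x|<\varrho_n\}$. The extension is continuous in $(\tau,x)$ and satisfies*
$$|p_n-P_nx|\le|x|,\qquad |p_n|\le\rho,\qquad |H'(p_n)-P_nx|\le2|x| . \tag{4.7}$$

**Proof.** The first inequality implies the other two if $\varrho_n\le cP_n(T)^{-2}$ with $c$ small. Since $u_0=G$, we may choose $\varrho_0<1$ with these properties and with $G$ bounded on the disc.

Assume the claim for $n$. Consider the complex characteristic $X'(s)=-H'(p_n(s,X(s)))$ for $s\le\tau$, with $X(\tau)=x$. While it stays in the disc, (4.7) gives
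$$e^{-2T}|x|\le|X(s)|\,e^{A_n(s)-A_n(\tau)}\le e^{2T}|x| . \tag{4.8}$$
It therefore stays there if $|x|<\varrho':=\varrho_ne^{-\alpha_n-2T}$. For such $x$,
$$u_{n+1}(\tau,x)=G(X(0))-\int_0^\tau L(p_n(s,X(s)))\,ds$$
is holomorphic and bounded by $C$. Cauchy's estimate gives $|p_{n+1}-P_{n+1}x|\le C|x|^2/\varrho'^3$ for $|x|\le\varrho'/2$.

Since $P_{n+1}\le e^{2\alpha_n}$, we can take $\varrho_{n+1}=c'\varrho_n^3e^{-4\alpha_n}$ with a small fixed $c'$. As $\alpha_{n-1}/\alpha_n\to0$, this recursion gives $\log(1/\varrho_n)=O(\alpha_{n-1})=o(\alpha_n)$. ∎

**Theorem 4.4 (Tower growth of the test radius).** *For all large $n$,*
$${\rm tow}(n-C)\le\delta_n\le{\rm tow}(n+C).$$
*Moreover, there are points $x_n\to0$ with*
$$p_n(T,x_n)\ge{\rm tow}(n-C),\qquad |p_{n-1}(T,x_n)|\le\rho. \tag{4.9}$$

**Proof.** Let $X$ be the real characteristic of $p_n$ with $X(T)=y:=\frac12\varrho_ne^{-\alpha_n/2-2T}$. By (4.8), $0<X\le\varrho_n/2$ on $[\theta_n,T]$.

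The interval $I=[\theta_n,\theta_n+1/P_n(T)]$ lies in $[\theta_n,T]$, because $(T-\theta_n)P_n(T)\ge\alpha_n/2\ge1$. On $I$ we have $A_n\le\alpha_n/2+1$, so $X\ge c\varrho_n$ by (4.8). Lemma 4.2 also gives
$$P_n-P_{n-1}\ge\alpha_n-e^{2\alpha_{n-2}}\ge3\quad\text{on }I.$$
By (4.7), $p_n-p_{n-1}\ge X$ along this part of the characteristic, and so $R_n\ge X^2/4$ there. Since $R_n\ge0$ everywhere,
$$u_{n+1}(T,y)-u_n(T,y)=\int_0^TR_n(s,X(s))\,ds\ge\frac{c\varrho_n^2}{P_n(T)}\ge e^{-o(\alpha_n)} .$$

Now $p_n\ge0$ on $[0,y]$, so $u_n(T,y)\ge G(0)=u_{n+1}(T,0)$. The mean value theorem yields $x_{n+1}\in(0,y)$ with
$$p_{n+1}(T,x_{n+1})\ge e^{-o(\alpha_n)}/y\ge e^{\alpha_n/3}.$$
Together with (4.7), this proves (4.9). At $(T,x_n)$ we then have
$$R_n=\int_{p_{n-1}}^{p_n}\big(H'(p)-H'(p_{n-1})\big)dp\ge\big(H'(1)-H'(\rho)\big)(p_n-1).$$
Take $t=0$ and $\mu=\mathcal N(x_n,1)$ in Definition 2.2 to get the lower bound. The upper bound is Theorem 3.2. ∎

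**Remark 4.5.** The growth can set in at once. For $T=2$ we have $P_1=(e^{2\tau}+1)/2$ and $\alpha_1\approx14.4$. Then (4.6) gives $\alpha_2>6\times10^4$, so $P_3(2)>10^{26000}$.

**Remark 4.6.** For each fixed $N$, Theorem 2.4 of Ma et al. (2024) applies to (4.1). The $N$-agent radii in that model thus vanish doubly exponentially, while the mean-field radii grow as a tower.

## 5 Thresholds for the Time Step and the Population Size

### 5.1 The Integrated Q-function

Let $Q_{\Delta t}(t,\mu,h;\pi_n)$ be the value of using $h$ on $[t,t+\Delta t)$ and $\pi_n$ afterwards. Its derivative at $\Delta t=0$ is the integrated q-function $q$. For the test policies $h^p=\Gamma(\cdot|p)$, define
$$\mathcal E_n(\Delta t)=\sup_{t\le T-\Delta t,\ \mu,\ |p|\le1}\Big|\frac{Q_{\Delta t}(t,\mu,h^p;\pi_n)-J_n(t,\mu)}{\Delta t}-q(t,\mu,h^p;\pi_n)\Big| .$$

**Theorem 5.1 (Threshold for the time step).** *There is $C$ such that, as $\Delta t\to0$,*
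$$\max_{n\le\log^*(1/\Delta t)-C}\mathcal E_n(\Delta t)\to0,\qquad\inf_{n\ge\log^*(1/\Delta t)+C}\mathcal E_n(\Delta t)\to\infty .$$

**Proof.** We have $Q_{\Delta t}=u_n(\tau-\Delta t,\bar\mu+H'(p)\Delta t)-L(p)\Delta t$. Theorem 3.2, equation (4.4) and the time derivative of (4.2) bound all second derivatives of $u_n$ by ${\rm tow}(n+C)$. Hence $\mathcal E_n\le{\rm tow}(n+C)\Delta t$.

On the other hand, (4.2) gives
$$q=\big(H'(p)-H'(p_{n-1})\big)p_n+L(p_{n-1})-L(p).$$
Take $p=1$ at the point in (4.9). Since $|Q_{\Delta t}-J_n|\le C$ by (4.3), we get $\mathcal E_n\ge{\rm tow}(n-C)-C/\Delta t$.

Both limits now follow from ${\rm tow}(\log^*y-2)<\log y$ and ${\rm tow}(\log^*y+1)\ge e^y$. ∎

### 5.2 The Finite Population Iteration

We use the following standard estimate.

**Lemma 5.2.** *Let $w$ be smooth for $\tau\ge0$ and solve $\partial_\tau w=\frac\varepsilon2\partial_x^2w+\beta\partial_xw+f$ on*
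$$O=[(\tau-\ell^2/\varepsilon)^+,\tau]\times[x-\ell,x+\ell].$$
*Suppose that $|\beta|\le\varepsilon/\ell$ on $O$, and that $w=0$ at the points of $O$ with time coordinate zero. Then, with an absolute constant $C$,*
$$|\partial_xw(\tau,x)|\le C\Big(\ell^{-1}\sup_O|w|+\ell\varepsilon^{-1}\sup_O|f|\Big).$$

**Proof.** Extend $w$ and $f$ by zero to negative times and rescale to the unit cylinder. Apply the interior $W^{2,1}_4$ estimate (Lieberman, 1996, Chapter VII) and the Sobolev embedding. ∎

The action-dependent parts of the $N$-agent and mean-field essential q-functions differ by $b(a)(p_n^\varepsilon-p_n)$.

**Theorem 5.3 (Threshold for the population size).** *There is $C$ such that, as $N\to\infty$ with $\varepsilon=\sigma^2/N$,*
$$\max_{n\le\log^*N-C}\|p_n^\varepsilon-p_n\|_\infty\to0,\qquad\inf_{n\ge\log^*N+C}\|p_n^\varepsilon-p_n\|_\infty\to\infty .$$

**Proof.** Let $\varepsilon\le1$, $w_j=u_j^\varepsilon-u_j$ and $e_j=\|\partial_xw_j\|_\infty$. Subtract the two versions of (4.2) and integrate along the characteristics for $\varepsilon=0$. For $j\le n$, Theorem 3.2 gives
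$$\|w_j\|_\infty\le{\rm tow}(n+C)(\varepsilon+e_{j-1}).$$
Since $e_j^2\le4\|w_j\|_\infty\|\partial_x^2w_j\|_\infty$, we obtain $e_j^2\le K(\varepsilon+e_{j-1})$ with $K={\rm tow}(n+C)$. By induction from $e_{-1}=0$,
$$e_n\le2K\varepsilon^{2^{-n-1}}.$$
For $n\le\log^*N-C-2$ and large $N$, we have $K\le\log N$ and $2^{n+1}\le\log\log N$. This gives the first limit.

For the second, put $\Lambda=1+\|p_n^\varepsilon\|_\infty$. Apply Lemma 5.2 to $u^\varepsilon_{n+1}-G$, with $|\beta|\le C\Lambda$, $|f|\le C\Lambda^2$ and $\ell=\varepsilon/(C\Lambda)$. By (4.3), $1+\|p^\varepsilon_{n+1}\|_\infty\le CN\Lambda$. Combined with (4.9), this gives
$$\|p_n^\varepsilon-p_n\|_\infty\ge{\rm tow}(n-C)-(CN)^{n+1}.$$
If $n\ge\log^*N+C+2$, then $N\le{\rm tow}(n-C-2)$. For large $N$ the last term is then at most ${\rm tow}(n-C-1)$. ∎

## 6 An Application: Choosing a Technology Standard

The preceding results concern suprema. We now show that the same threshold appears on typical trajectories.

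Let $X^i$ be the position of firm $i$ between two standards. Each firm pays a quadratic adjustment cost and receives a network benefit at time $T$. Precisely, take
$$\mathcal A=\mathbb R,\qquad b=a,\qquad r=-a^2/2,\qquad T>1,\qquad G(x)=x^2/2\ \text{ for }|x|\le1 .$$
We take $G$ even, bounded and as in Assumption 2.1, which a Gevrey cutoff provides. After normalization $H(p)=p^2/2$, and all policies are Gaussian with variance $\gamma$. The initial states are i.i.d. and symmetric, with finite positive variance. In the mean-field problem, the mean stays at zero under every $\pi_n$.

**Theorem 6.1 (Symmetry breaking).** *There are integers $n_N=\log^*N+O(1)$ such that, as $N\to\infty$:*

*(i) under $\pi_n^N$, uniformly in $n\le n_N$, $\ \mathbb P\big(\sup_t|\bar X_t|\le(\log N)^3/\sqrt N\big)\to1$;*

*(ii) under $\pi^N_{n_N+2}$, $\ \mathbb P(|\bar X_T|\ge y)\to1$ for every $y<1$.*

By symmetry, (ii) gives ${\rm Var}(\bar X_T)\ge1-o(1)$. The range of $n$ in Theorem 3.3 is therefore optimal up to an additive constant.

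Put $\omega=\log^*N$, and let $k=n_N$ be the largest index with $e^{\alpha_k}\le\omega\sqrt N$. By Lemma 4.2, $k=\omega+O(1)$. The quadratic functions $\frac12P_nx^2+\frac\varepsilon2A_n$ solve (4.2) with initial value $x^2/2$. Set
$$w_n=u_n^\varepsilon-\tfrac12P_nx^2-\tfrac\varepsilon2A_n,\qquad \mathcal D_n(\lambda)=\{(\tau,x):e^{A_{n-1}(\tau)}|x|\le\lambda\},$$
with $A_{-2}=A_{-1}=0$. Let $\eta=\omega^{-2}$ and $\lambda_n=1-2(n+1)\eta$, so that $\lambda_{k+1}\to1$.

**Lemma 6.2.** *For large $N$ and all $n\le k+1$, we have $e_n:=\sup_{\mathcal D_n(\lambda_n)}|\partial_xw_n|\le1/N$.*

**Proof.** Split the integral below at $\theta_k$. Lemma 4.2(iii), and the monotonicity of $e^{2y}/(y\log y)$ for large $y$, give
$$v:=\varepsilon\int_0^Te^{2A_k}\le\varepsilon\Big(Te^{\alpha_k}+\frac{e^{2\alpha_k}}{2P_k(\theta_k)}\Big)\le\frac{C\varepsilon e^{2\alpha_k}}{\alpha_k\log\alpha_k}\le\frac{C\omega^2}{\log N\,\log\log N}.$$
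Every fixed power of $\omega$ is $o(\log\log N)$. Hence, for large $N$,
$$\kappa:=2e^{-\eta^2/(8v)}\le N^{-8(k+2)-1}. \tag{6.1}$$

We prove by induction that $e_n\le N^{8(n+1)}\kappa$, which suffices by (6.1). We have $e_{-1}=0$. Assume the bound for some $n\le k$.

On $\mathcal D:=\mathcal D_{n+1}(\lambda_n)\subset\mathcal D_n(\lambda_n)$, the function $w=w_{n+1}$ vanishes at $\tau=0$. It solves the equation of Lemma 5.2 with
$$\beta=P_nx+\partial_xw_n,\qquad f=(P_{n+1}-P_n)\,x\,\partial_xw_n-\tfrac12(\partial_xw_n)^2 .$$
From $P_{n+1}\le e^{2A_n}\le\omega^2N$ and (4.3), we get $|\beta|\le N^2$, $|f|\le N^2e_n$ and $|w|\le N$ on $\mathcal D$.

Start the diffusion $d\xi_s=\beta(\tau-s,\xi_s)ds+\sqrt\varepsilon\,d\bar W_s$ from $(\tau,x)\in\mathcal D_{n+1}(\lambda_n-\eta)$, where $\bar W$ is a Brownian motion. The process $z_s=e^{A_n(\tau-s)}\xi_s$ satisfies
$$dz_s=e^{A_n}\partial_xw_n\,ds+\sqrt\varepsilon\,e^{A_n}d\bar W_s . \tag{6.2}$$
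Until the exit from $\mathcal D$, the drift contributes at most $T\omega/\sqrt N\le\eta/2$, and the martingale has variance at most $v$. An exit through the side of $\mathcal D$ thus has probability at most $\kappa$. Itô's formula gives
$$|w|\le N\kappa+TN^2e_n\quad\text{on }\mathcal D_{n+1}(\lambda_n-\eta).$$

Now apply Lemma 5.2 with $\ell=N^{-4}$ at a point of $\mathcal D_{n+1}(\lambda_{n+1})$. The cylinder lies in $\mathcal D_{n+1}(\lambda_n-\eta)$, since $A_n$ is nondecreasing and $e^{A_n}\ell\le\eta$. We obtain $e_{n+1}\le N^7(\kappa+e_n)\le N^{8(n+2)}\kappa$. ∎

**Proof of Theorem 6.1.** Under $\pi_{n+1}^N$, the empirical mean solves
$$d\bar X_t=p_n^\varepsilon(T-t,\bar X_t)\,dt+\sqrt\varepsilon\,d\bar W_t .$$

(i) Let $n\le k-1$. By Lemma 4.2(ii), $e^{\alpha_n}\le4\alpha_k^2\le4(\log N)^2$. The process $z_t=e^{A_n(T-t)}\bar X_t$ satisfies (6.2), and $|\bar X_t|\le|z_t|$. Stop it when $|z|\ge\frac12$. By Lemma 6.2 and Doob's inequality, the supremum of the stopped process has $L^2$ norm at most $C(\log N)^2/\sqrt N$. Chebyshev's inequality gives (i).

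(ii) Let $n=k+1$. Choose a convex combination $\tilde A$ of $A_k$ and $A_{k+1}$ with $e^{\tilde A(T)}=\omega\sqrt N$. Then $\tilde A\ge A_k$ and $\tilde A'\le P_{k+1}$. Since $\tilde A$ is convex, $\tilde A(\tau)\le\tau\tilde A(T)/T$, and so
$$\varepsilon\int_0^Te^{2\tilde A}\le C\omega^2/\log N .$$

Put $z_t=e^{\tilde A(T-t)}\bar X_t$. Then
$$dz_t=\big[(P_{k+1}-\tilde A')z_t+e^{\tilde A}\partial_xw_{k+1}\big]dt+\sqrt\varepsilon\,e^{\tilde A}d\bar W_t .$$
Whenever $|z_t|\le\lambda_{k+1}$, Lemma 6.2 bounds the second drift term by $\omega/\sqrt N$.

Fix $y\in(0,1)$. Take a smooth $\chi\ge0$ with compact support in $(-1,1)$, such that $\chi=1$ on $[-y,y]$ and $z\chi'(z)\le0$. For large $N$ its support lies in $[-\lambda_{k+1},\lambda_{k+1}]$. In Itô's formula for $\chi(z_t)$, the first drift term contributes a nonpositive amount. Since $z_T=\bar X_T$,
$$\mathbb P(|\bar X_T|\le y)\le\mathbb E\chi(z_T)\le\mathbb E\chi(\omega\sqrt N\,\bar X_0)+\frac{C\omega}{\sqrt N}+\frac{C\omega^2}{\log N}.$$
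The first term on the right tends to zero by the central limit theorem, because $\omega\to\infty$. The other two also vanish. ∎

## 7 Conclusion

Over the models of Assumption 2.1, the worst-case test radius after $n$ exact improvement steps is a tower of height $n+O(1)$. Under Assumption 4.1, this growth limits the uniform validity of the continuous time and mean-field approximations to $\log^*(1/\Delta t)+O(1)$ and $\log^*N+O(1)$ steps.

The results concern the exact map $\mathcal I$, started from the myopic policy, with uncontrolled volatility. They do not address parametric learning algorithms. It remains open whether tower growth persists for generic initial policies. Theorem 6.1 shows that the population commits to one standard, but not that the resulting policy is nearly optimal. The number of further steps needed for that is also open.

## References

- Buckdahn, R., Li, J., Peng, S. and Rainer, C. (2017). Mean-field stochastic differential equations and associated PDEs. *Ann. Probab.* 45.
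- Carmona, R. and Delarue, F. (2018). *Probabilistic Theory of Mean Field Games with Applications I*. Springer.
- Delarue, F. and Foguen Tchuendom, R. (2020). Selection of equilibria in a linear quadratic mean-field game. *Stochastic Process. Appl.* 130.
- Frikha, N. and Haouas, A. (2026). A stochastic mirror descent algorithm for mean-field control problems. arXiv:2610.32303.
- Gomes, D. A., Guo, X., Kim, Y., Tran, H. V. and Zhang, Y. P. (2026). Newton's method and policy iterations for viscous Hamilton–Jacobi equations. arXiv:2611.15678.
- Gu, H., Guo, X., Wei, X. and Xu, R. (2023). Dynamic programming principles for mean-field controls with learning. *Oper. Res.* 71.
- Huang, Y.-J., Wang, Z. and Zhou, Z. (2025). Convergence of policy iteration for entropy-regularized stochastic control problems. *SIAM J. Control Optim.* 63.
- Jia, Y. and Zhou, X. Y. (2023). q-Learning in continuous time. *J. Mach. Learn. Res.* 24.
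- Kerimkulov, B., Šiška, D. and Szpruch, Ł. (2020). Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. *SIAM J. Control Optim.* 58.
- Kleinman, D. (1968). On an iterative technique for Riccati equation computations. *IEEE Trans. Automat. Control* 13.
- Lieberman, G. M. (1996). *Second Order Parabolic Differential Equations*. World Scientific.
- Ma, J., Wang, G. and Zhang, J. (2024). Convergence analysis for entropy-regularized control problems: a probabilistic approach. arXiv:2406.10959.
- Ren, Z., Wei, X., Yu, X. and Zhou, X. Y. (2026). Continuous-time q-learning for mean-field control with common noise, part I: Theoretical foundations. arXiv:2604.27372.
- Tang, W., Tran, H. V. and Zhang, Y. P. (2023). Policy iteration for the deterministic control problems: a viscosity approach. arXiv:2301.00419.
- Tran, H. V., Wang, Z. and Zhang, Y. P. (2024). Policy iteration for exploratory Hamilton–Jacobi–Bellman equations. arXiv:2406.00612.
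- Wang, Z., Wei, X. and Yu, X. (2026). Policy iteration convergence for exploratory two-state mean-field control problems. arXiv:2611.21122.
- Wei, X. and Yu, X. (2025). Continuous time q-learning for mean-field control problems. *Appl. Math. Optim.* 91. arXiv:2306.16208.
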